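# How much spatial coupling does exact group testing need? Distributed decoding on the Z-channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-adaptive group testing with $k\sim n^\theta$ infected individuals among $n$, where tests may miss infections but never raise false alarms. This is the Z-channel, which includes the noiseless case. The SPEX algorithm of Coja-Oghlan et al. identifies the infected set from about $m_{\rm SPEX}$ tests, using a spatially coupled design with an unbounded number of compartments. We determine how many compartments are necessary.

Our lower bounds concern random compartment designs that satisfy mild regularity conditions. They hold for all decoders that spread the design over many machines, which have unlimited computing power but exchange only $kn^{o(1)}$ bits. SPEX is such a decoder. In this model we find the sharp threshold for exact recovery with $t$ compartments, for every fixed $t$.

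The number of compartments, or of decoding rounds, needed to get within a factor $1+\varepsilon$ of $m_{\rm SPEX}$ undergoes three phase transitions in the presence of noise. As $\theta$ increases, its order changes from $\varepsilon^{-1}$ to $\varepsilon^{-3/2}$ to $\ln(1/\varepsilon)$ to $1$. Without noise the second phase shrinks to a single value of $\theta$, where the order is $\varepsilon^{-2}$.

*MSc: 05C80, 62B10, 68P30, 68Q11*

## 1. Introduction

### 1.1. Background and motivation

Spatial coupling is the tool behind several of the best efficient algorithms for group testing [2, 4]. The population is arranged into a chain of compartments. These are diagnosed one after the other, and each diagnosis makes the next one easier. The number of compartments thus measures both the complexity of the design and the sequential depth of the decoder. In [2, 4] it tends to infinity with the size of the population. In this paper we ask how short the chain can be made.

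Fix $0<\theta<1$ and $0<q\le1$. In a set $V$ of $n$ individuals, a uniformly random subset $V_1$ of size $k=\lceil n^\theta\rceil$ is infected. A test design is a bipartite graph $G$ between $V$ and a set $F$ of $m$ tests, chosen independently of $V_1$. We write $\partial v$ for the set of tests that $v$ joins, and $\partial T=\bigcup_{v\in T}\partial v$.

Every test *works* with probability $q$, independently. It displays a positive result if and only if it works and contains an infected individual. The task is to infer $V_1$ exactly from $G$ and the displayed results $Y\in\{0,1\}^F$, with high probability (w.h.p.). In the notation of [4] this is the channel $p_{00}=1$, $p_{11}=q$.

Let $\Lambda=\ln(n/k)$, let $H$ be the binary entropy in nats, and define
$$\psi(d)=-\ln(1-qe^{-d}),\qquad I(d)=H\big(q(1-e^{-d})\big)-(1-e^{-d})H(q),\qquad S(d)=\frac{1-\theta}{\theta}\,d\,\psi(d).$$
Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch [4, Theorem 1.3 and Section 1.5] proved that their algorithm SPEX achieves exact recovery with $(1+\varepsilon)m_{\rm SPEX}$ tests, where
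$$m_{\rm SPEX}=c_{\rm ex}k\Lambda,\qquad 1/c_{\rm ex}=\max_{d>0}\min\{I(d),S(d)\}.\tag{1.1}$$
Here $d$ is the *load* of a test, i.e. its expected number of infected members. The term $I(d)$ is the information that a test conveys. The term $S(d)$ stems from local stability: every infected individual needs a positive test that nobody else explains. We will see that the necessary amount of coupling depends on which of the two terms is binding. It is largest when both are.

### 1.2. Designs and decoders

We consider designs of the type used in [2, 4], with the sizes, the degrees and the geometry left free.

**Definition 1.1.** In a *compartment design* the individuals are partitioned into compartments $V[1],\dots,V[\ell]$, and the $m=\Theta(k\ln n)$ tests into classes $F[1],F[2],\dots$. Every $v\in V[i]$ joins $\Delta_{ij}$ tests from $F[j]$, drawn uniformly without replacement and independently for all $v$ and $j$. We require that $|V[i]|\ge n/\ln^{2/3}n$, that $|F[j]|\ge m/\ln n$, and that every individual joins $O(\ln n)$ tests from at most $\ln^{1/4}n$ classes.

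The constant column design is the case of one compartment and one class. The design of [4] has $\lceil\sqrt{\ln n}\rceil$ compartments and satisfies the definition as well.

The purpose of coupling is computational, so a lower bound has to restrict the decoder. We restrict only the flow of information.

**Definition 1.2.** A *distributed decoder* runs on $M$ machines, where $M\to\infty$ and $M=n^{o(1)}$. Each individual $v$ is assigned independently to a uniformly random machine, and only this machine is told $\partial v$. The assignment, the parameters of the design and the results $Y$ are public.

There are $n^{o(1)}$ *rounds*. In each round all machines simultaneously publish strings of a prescribed length $kn^{o(1)}$. A machine computes its string from its own input, the public data and the strings of earlier rounds. The output is computed from the public data and the published strings. All computations may be randomised and arbitrarily expensive.

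In one round the machines can form, for every test, a sum over its members with $n^{o(1)}$ digits. Hence the model contains the algorithms DD, SPARC and SPEX discussed in [4]. It also contains $n^{o(1)}$ iterations of Belief Propagation at that precision. Moreover, a distributed decoder may collect $kn^{o(1)}$ suspects and search their subsets exhaustively.

### 1.3. Exact recovery with $t$ compartments

For $0\le r\le\infty$ let $Q_r$ be the distribution on $\{0,1\}$ with $Q_r(1)=q(1-e^{-r})$. For $0<r<\infty$ set
$$\phi(r)=e^{r}D_{\rm KL}(Q_\infty\|Q_r).$$
A *profile* is a sequence $x=(x_1\ge\dots\ge x_{t+1}=0)$. It describes a test of load $x_1$ that receives load $x_h-x_{h+1}$ from the $h$-th compartment. Let
$$a_h(x)=(x_h-x_{h+1})\,e^{-x_1}\phi(x_h),\qquad b_h(x)=\frac{1-\theta}{\theta}\,(x_h-x_{h+1})\,\psi(x_1),$$
both read as zero if $x_h=x_{h+1}$. Taking the supremum over all random profiles $\boldsymbol x$, define
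$$\frac1{c_t}=\sup_{\boldsymbol x}\sum_{h=1}^t\min\{\mathbb E\,a_h(\boldsymbol x),\ \mathbb E\,b_h(\boldsymbol x)\}.\tag{1.2}$$

**Theorem 1.3.** *Fix $q$, $\theta$, $t\ge1$ and $\varepsilon>0$. There is a compartment design with at most $t$ compartments and $m\le(1+\varepsilon)c_tk\Lambda$ tests on which a polynomial time distributed decoder with at most $t+1$ rounds outputs $V_1$ w.h.p.*

The next theorem shows that $c_t$ is best possible.

**Theorem 1.4.** *Fix $q$, $\theta$, $t\ge1$ and $\varepsilon>0$. Consider a distributed decoder on a compartment design with $m\le(1-\varepsilon)c_tk\Lambda$ tests. If the design has at most $t$ compartments, or if the decoder uses at most $t$ rounds, then it outputs $V_1$ with probability $o(1)$.*

Thus $c_t$ is the sharp threshold for $t$ compartments. The two theorems also determine the trade-off between tests and rounds up to one round. Theorem 1.4 needs no complexity assumption. It is not a bound on running time, and it says nothing about designs outside Definition 1.1.

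### 1.4. Approaching the SPEX bound

The functions $I(d)$ and $d\psi(d)$ have unique maximisers $d_I$ and $d_S$ (Lemma 1.6). Define $\theta_1,\theta_2,\theta_3\in(0,1)$ by
$$\frac{\theta_1}{1-\theta_1}=\frac{d_I\psi(d_I)}{I(d_I)},\qquad \frac{\theta_2}{1-\theta_2}=\frac{d_S\psi(d_S)}{I(d_S)},\qquad \frac{\theta_3}{1-\theta_3}=\frac{\psi(d_S)}{e^{-d_S}\phi(d_S)}.$$
We have $\theta_1\le\theta_2<\theta_3$, and $\theta_1=\theta_2$ if and only if $q=1$.

**Theorem 1.5.** *Fix $q$ and $\theta$. As $t\to\infty$, the excess $c_t-c_{\rm ex}$ has the order given in the table. Consequently, as $\varepsilon\to0$, the last column gives the least number of compartments with which a distributed decoder on a compartment design can recover $V_1$ w.h.p. from $(1+\varepsilon)m_{\rm SPEX}$ tests. The least number of rounds has the same order.*

| Case | Range | $c_t-c_{\rm ex}$ | Compartments or rounds |
|---|---|---|---|
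| (a) | $\theta<\theta_1$ | $\Theta(t^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| (b) | $q<1$, $\theta_1\le\theta<\theta_2$ | $\Theta(t^{-2/3})$ | $\Theta(\varepsilon^{-3/2})$ |
| (c) | $q<1$, $\theta=\theta_2$ | $\Theta(t^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| (d) | $q=1$, $\theta=\theta_1=\theta_2$ | $\Theta(t^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| (e) | $\theta_2<\theta<\theta_3$ | $\exp(-\Theta(t))$ | $\Theta(\ln(1/\varepsilon))$ |
| (f) | $\theta\ge\theta_3$ | $0$ | $\Theta(1)$ |

In particular, within this model a bounded number of compartments attains $m_{\rm SPEX}$ asymptotically if and only if $\theta\ge\theta_3$.

### 1.5. Examples

Without noise, $\theta_1=\theta_2=\ln2/(1+\ln2)$ and $\theta_3=1/2$. The hardest density is thus the point where the optimal threshold of [2] has its kink.

For $q=1/2$ we find $\theta_1\approx0.45$, $\theta_2\approx0.51$ and $\theta_3\approx0.71$. The window $(\theta_1,\theta_2)$ exists because under noise the two terms in (1.1) favour different loads, as was shown in [4]. Inside the window our design is not a uniform chain. Its compartments first grow and then shrink, and its pools are slightly smaller in the first half than in the second. Varying the pool size is essential. If all tests have the same load, the exponent $2/3$ drops to $1/2$ (Remark 5.3).

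### 1.6. Related work

Spatial coupling entered group testing with the noiseless algorithm of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [2]. It was extended to noisy tests in [4] and recently to threshold tests in [5]. We know of no earlier lower bound on the number of compartments needed for exact recovery. Chen and Scarlett [1] found the information-theoretic threshold of the near-constant column design under symmetric noise, and they describe a transition region analogous to our window. For $q=1$, case (f) is essentially the result of Johnson, Aldridge and Scarlett [8] on DD.

Evidence that uncoupled designs are computationally hard comes from the low-degree bounds of Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [3], which concern noiseless detection. In coding theory, Sason and Wiechman [11] showed that message passing on several code ensembles needs $\Omega(1/\varepsilon)$ iterations at distance $\varepsilon$ from the capacity of the erasure channel. Case (a) is an analogue of their bound. The other rates in Theorem 1.5 arise from the interplay with local stability.

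Several of our tools are borrowed. The weights in our algorithm are those of [4], adapted to general profiles. A single round amounts to separate decoding as analysed by Scarlett and Cevher [12]. Successive decoding with unequally shared resources is familiar from superposition codes [9]. Randomly partitioning a graph among machines is standard in distributed computing [10]. Proposition 2.3 adapts the swapping argument of [4] to several compartments. Lemma 4.2 is the density-restoring partition of Göös, Pitassi and Watson [7], and our use of it resembles presampling in cryptography [6].

### 1.7. Organisation

Section 2 reduces the three theorems to six propositions. Section 3 analyses the algorithm, Section 4 proves the lower bound, and Section 5 deals with the optimisation problem (1.2).

### 1.8. Preliminaries

**Lemma 1.6.** *There is a constant $C=C(q)\ge1$ such that the following hold.*

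1. *$I(d)=e^{-d}\int_0^d\phi(r)\,dr$.*
2. *$qe^{-r}/2\le-\phi'(r)\le C/r$ for all $r>0$, and $\phi(r)+qe^r\ln r$ extends smoothly to $r=0$.*
3. *As functions of $\pi=e^{-d}\in(0,1)$, both $I$ and $S$ have strictly negative second derivatives and tend to zero at both ends. If $q=1$ then $d_I=d_S=\ln2$. Otherwise $d_I<\ln2<d_S$.*

*Proof.* Differentiating $e^dI(d)$ gives (1). With $\pi=e^{-r}$ we have $\phi=g(\pi)/\pi$, where
$$g(\pi)=-q\ln(1-\pi)-(1-q)\ln\Big(1+\frac{q\pi}{1-q}\Big)$$
and the second term is absent for $q=1$. Hence $-\phi'(r)=\pi^{-1}\int_0^\pi zg''(z)\,dz$. Since $q\le g''(z)\le C(1-z)^{-2}$, the bounds in (2) follow. The smoothness is evident from the formula for $g$.

For $I$, the concavity in (3) follows from $H''<0$. With $u=q\pi$, the second derivative of $d\psi(d)=\ln\pi\,\ln(1-q\pi)$ equals $\pi^{-2}$ times
$$-\ln(1-u)-\frac{2u}{1-u}+\frac{u^2\ln(1/\pi)}{(1-u)^2}.$$
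This is negative because $-\ln(1-u)<u/(1-u)$ and $\ln(1/\pi)\le(1-u)/u$.

At $\pi=1/2$ the $\pi$-derivative of $I$ is $-(1-q)\ln(1-q)-q\ln(2-q)$, which is strictly concave in $q$. The $\pi$-derivative of $S$ has the sign of $(1-q/2)\ln(1-q/2)+(q/2)\ln2$, which is strictly convex in $q$. Both expressions vanish at $q=0$ and $q=1$. This locates the maximisers. ∎

The ordering of $\theta_1,\theta_2,\theta_3$ follows from (3) and from $I(d)>de^{-d}\phi(d)$.

We use two standard facts. First, fix $V_1$ and count the tests $a$ in a class that have some property determined by the infected members of $a$ and by whether $a$ works. By Azuma–Hoeffding, this count is within $\sqrt m\ln^2n$ of its mean with probability $1-o(n^{-2})$. Second, if $\Delta$ numbers are drawn without replacement from non-negative numbers of average $z$, then their expected product is at most $z^\Delta$ (Maclaurin's inequality).

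## 2. Overview

### 2.1. The design and the algorithm

Let $c=(1+\varepsilon/2)c_t$. Choose a random profile whose value $\mathcal R$ in (1.2) satisfies $c\mathcal R=1+4\eta$ with $\eta>0$. By Carathéodory's theorem we may assume that it takes finitely many values $x^j$, with probabilities $\mu_j>0$. We may also assume that $x_1^j>0$ for all $j$, and we delete every index $h$ with $x_h^j=x^j_{h+1}$ for all $j$. Put $\alpha_h=\min\{\mathbb Ea_h,\mathbb Eb_h\}/\mathcal R$. The design has $m\sim ck\Lambda$ tests and
$$|V[h]|\sim\alpha_hn,\qquad |F[j]|\sim\mu_jm,\qquad \Delta_{hj}=\big\lfloor c\mu_j(x^j_h-x^j_{h+1})\Lambda/\alpha_h\big\rfloor .$$
Thus $V[h]$ contributes load $x_h^j-x^j_{h+1}+o(1)$ to each test in $F[j]$. Omitting terms with $\Delta_{hj}=0$, we have
$$\sum_j\Delta_{hj}e^{-x_1^j}\phi(x_h^j)\ge(1+4\eta-o(1))\Lambda,\qquad \sum_j\Delta_{hj}\psi(x_1^j)\ge(1+4\eta-o(1))\ln k.\tag{2.1}$$

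The algorithm starts from $\hat V_0=\emptyset$ and uses a small constant $\zeta>0$.

1. For $h=1,\dots,t$, assign a weight $w_{h,a}$ to each test $a\in F[j]$ with $\Delta_{hj}>0$. The weight is $0$ if $a\in\partial\hat V_{h-1}$, and $\ln\big(Q_\infty(Y_a)/Q_{x_h^j}(Y_a)\big)$ otherwise. *Accept* $v\in V[h]$ if $\sum_{a\in\partial v}w_{h,a}\ge(1+2\eta)\Lambda$. Obtain $\hat V_h$ by adding the accepted individuals to $\hat V_{h-1}$.
2. Output all $v\in V$ that have at least $\zeta\Lambda$ positive tests outside $\partial(\hat V_t\setminus\{v\})$.

In each round a machine publishes the names and tests of the individuals it selects, up to a limit of $2k$. This takes $O(k\ln^2n)$ bits, and the running time is polynomial.

Let $w$ bound the absolute values of all finite weights. The weight $-\infty$ occurs only if $q=1$, and never on a test of an infected individual. Define *ideal weights* $w^*_{h,a}$ in the same way, with $\hat V_{h-1}$ replaced by the set of infected individuals in $V[1]\cup\dots\cup V[h-1]$. Let $\mathcal F$ be the $\sigma$-algebra generated by $V_1$, the sets $\partial v$ for $v\in V_1$, and the set of working tests.

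**Proposition 2.1.** *There are $\zeta>0$ and an $\mathcal F$-measurable set $\mathcal M\subseteq V_1$ such that w.h.p. the following hold.*

- **G1.** *If $\Delta_{hj}>0$, then the average of $\exp(w^*_{h,a})$ over $a\in F[j]$ is $1+o(1)$.*
- **G2.** *We have $|\mathcal M|=o(k)$. Every infected $v\in V[h]\setminus\mathcal M$ satisfies $\sum_{a\in\partial v}w^*_{h,a}\ge(1+3\eta)\Lambda$, and at most $\eta\Lambda/(2w)$ of its tests contain a member of $\mathcal M$ from an earlier compartment.*
- **G3.** *Every infected individual has at least $2\zeta\Lambda$ positive tests without another infected member.*

The next proposition shows that wrongly accepted individuals are spread thinly. This is why a single clean-up round suffices.

**Proposition 2.2.** *W.h.p. we have $V_1\setminus\mathcal M\subseteq\hat V_t$ and $|\hat V_t\setminus V_1|=o(k)$, and every infected individual has $O(1)$ tests in $\partial(\hat V_t\setminus V_1)$.*

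*Proof of Theorem 1.3.* By **G3** and Proposition 2.2, step 2 outputs all infected individuals w.h.p. Now let $v$ be healthy. Every positive test has an infected member, so a positive test outside $\partial(\hat V_t\setminus\{v\})$ belongs to $\partial\mathcal M$. This set has size $o(m)$ and is $\mathcal F$-measurable. Given $\mathcal F$, the probability that $v$ joins $\zeta\Lambda$ of its tests is at most $2^{O(\Lambda)}o(1)^{\zeta\Lambda}=o(1/n)$. Hence w.h.p. no healthy individual is output. ∎

### 2.2. The lower bound

Consider any compartment design. W.h.p. the numbers $k_i=|V_1\cap V[i]|$ satisfy $k_i\sim k|V[i]|/n$ for all $i$. Here and in Section 4 we condition on such values $k_i$. For $v\in V[i]$, $a\in F[j]$ and $T\subseteq V$ put
$$\lambda_{va}=-\ln\Big(1-\frac{\Delta_{ij}}{|F[j]|}\Big),\qquad d_a=\sum_{v\in V_1}\lambda_{va},\qquad r_a(T)=d_a-\sum_{v\in T}\lambda_{va}.$$
The numbers $d_a$ are determined by the $k_i$. In sums we omit terms with $\lambda_{va}=0$. Fix a small $\eta>0$. The first obstruction is local stability.

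**Proposition 2.3.** *If some individual $v$ satisfies $\sum_a\lambda_{va}\psi(d_a)\le(1-\eta)\ln k$, then every decoder, distributed or not, fails w.h.p.*

The second obstruction is that no distributed decoder advances faster than thresholding does. Let $U_0=\emptyset$. Given $U_{h-1}$, let $x_{a,h}=r_a(V_1\cap U_{h-1})$, and obtain $U_h$ from $U_{h-1}$ by adding all $v\notin U_{h-1}$ with
$$\sum_a\lambda_{va}\Big(e^{-d_a}\phi(x_{a,h})+\frac{2\eta}{x_{a,h}}\Big)\ge(1-\eta)\Lambda.\tag{2.2}$$
Each $U_h$ is a union of compartments and depends only on the design parameters and the $k_i$.

**Proposition 2.4.** *If $U_N\ne V$, then every distributed decoder with $N$ rounds fails w.h.p.*

*Proof of Theorem 1.4.* Once $U_h=U_{h-1}$, the sequence stays constant. So under either hypothesis of the theorem, the number $N$ of rounds satisfies $U_N\subseteq U_t$. By Propositions 2.3 and 2.4 it suffices to rule out that $U_t=V$ and $\sum_a\lambda_{va}\psi(d_a)>(1-\eta)\ln k$ for all $v$.

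Suppose that both statements hold. Then $(x_{a,h})_{h\le t+1}$, for a uniformly random test $a$, is a random profile. Let $\alpha_h=|V_1\cap U_h\setminus U_{h-1}|/k$ and $c=m/(k\Lambda)$. Summing (2.2) and the stability condition over $v\in V_1\cap U_h\setminus U_{h-1}$ gives
$$(1-\eta)\alpha_h\le c\,(\mathbb Ea_h+2\eta),\qquad (1-\eta-o(1))\alpha_h\le c\,\mathbb Eb_h .$$
Since $\sum_h\alpha_h=1$, we obtain $1-\eta-o(1)\le c(1/c_t+2\eta t)$. For small $\eta$ this contradicts $c\le(1-\varepsilon)c_t$. ∎

### 2.3. The rate of convergence

The exponents in Theorem 1.5 have a simple explanation. A test that spans $s$ compartments replaces the integral in Lemma 1.6(1) by a Riemann sum, at a cost of order $1/s$. A uniform chain of $t=Ls$ compartments loses a further $1/L$ at its ends, where information and stability are out of balance. Together these losses give $t^{-1/2}$.

In the noisy window we can do better by tapering the chain. A relative growth rate of $1/L$ unbalances the two resources by $1/L$, and a change of the load by $1/L$ restores the balance. To first order, the costs of these changes cancel between the two halves of the chain. The remaining loss is $1/s+1/L^2$, which gives $t^{-2/3}$.

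Write $\mathcal R_t=1/c_t$ and $\mathcal R^*=1/c_{\rm ex}$. Let $\xi=1,\frac23,1,\frac12$ in cases (a), (b), (c), (d), respectively.

**Proposition 2.5.** *In cases (a)–(d) we have $\mathcal R_t\le\mathcal R^*-\Omega(t^{-\xi})$. In case (e) we have $\mathcal R_t\le\mathcal R^*-e^{-O(t)}$, and in case (f) we have $\mathcal R_t\le\mathcal R^*$.*

**Proposition 2.6.** *In cases (a)–(d) we have $\mathcal R_t\ge\mathcal R^*-O(t^{-\xi})$. In case (e) we have $\mathcal R_t\ge\mathcal R^*-e^{-\Omega(t)}$, and in case (f) we have $\mathcal R_t\ge\mathcal R^*$.*

*Proof of Theorem 1.5.* The two propositions give the order of $c_t-c_{\rm ex}$. The last column then follows from Theorems 1.3 and 1.4. ∎

## 3. Analysis of the algorithm

### 3.1. Proof of Proposition 2.1

Condition on a set $V_1$ with $|V_1\cap V[h]|\sim\alpha_hk$ for all $h$. Consider the tests in $F[j]$ that display $y$ and have no infected member before compartment $h$. W.h.p. they make up a fraction $\exp(x_h^j-x_1^j)Q_{x^j_h}(y)+o(1)$ of $F[j]$. This gives **G1**.

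Next fix an infected $v\in V[h]$, and reveal the working tests and the choices of the other infected individuals. A test that $v$ joins is positive precisely if it works. Hence $\sum_{a\in\partial v}w^*_{h,a}$ is a sum of bounded numbers, of which $\Delta_{hj}$ are sampled without replacement from $F[j]$. W.h.p. their average over $F[j]$ is $e^{-x_1^j}\phi(x_h^j)+o(1)$. By (2.1) and Chebyshev's inequality, the sum is at least $(1+3\eta)\Lambda$ with probability $1-o(1)$. So w.h.p. only $o(k)$ infected individuals violate this bound.

Construct $\mathcal M$ one compartment at a time, by including the infected individuals that violate one of the two requirements in **G2**. The sum over all tests of the squared number of infected members has mean $O(m)$. By Cauchy–Schwarz, any $o(m)$ tests therefore have $o(m)$ incidences with $V_1$ w.h.p. If $\mathcal M$ has $o(k)$ members before compartment $h$, then these occupy $o(m)$ tests. Hence the second requirement adds only $o(k)$ members of $V[h]$, and **G2** follows by induction.

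Finally, with probability $1-o(1/n)$, a fraction $qe^{-x_1^j}+o(1)$ of each $F[j]$ works and has no infected member other than $v$. On this event, for any fixed $z>0$, the probability that $v$ joins fewer than $2\zeta\Lambda$ such tests is at most
$$e^{2z\zeta\Lambda}\prod_j\Big(1-(1-e^{-z})qe^{-x_1^j}+o(1)\Big)^{\Delta_{hj}}.$$
By (2.1) this is $o(1/k)$ if we first choose $z$ large and then $\zeta$ small. A union bound gives **G3**. ∎

### 3.2. Proof of Proposition 2.2

Condition on an outcome of $\mathcal F$ that satisfies **G1**–**G3**, and reveal the choices of the healthy individuals in the order of the compartments. Call round $h$ *regular* if $\hat V_{h-1}$ differs from the set of infected individuals in the earlier compartments in at most $|\mathcal M|+ke^{-\eta\Lambda/2}$ elements. Let $\mathcal N$ be the set of healthy individuals accepted in regular rounds.

In a regular round, $w_{h,a}\neq w^*_{h,a}$ for only $o(m)$ tests. By **G1**, the averages of $\exp(w_{h,a})$ are therefore $1+o(1)$. These weights are fixed before any healthy $v\in V[h]$ is revealed. For a set $A$ of boundedly many tests we have $\mathbb P[A\subseteq\partial v]=O(k^{-|A|})$. Hence the inequalities of Markov and Maclaurin show that, given everything revealed before $v$,
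$$\mathbb P[v\in\mathcal N,\ A\subseteq\partial v]\le O(k^{-|A|})\,e^{-(1+2\eta-o(1))\Lambda}\le n^{-1}k^{1-|A|}e^{-\eta\Lambda}.\tag{3.1}$$
Taking $A=\emptyset$, we see that $|\mathcal N|\le ke^{-\eta\Lambda/2}$ w.h.p.

For $A\ne\emptyset$ the right side of (3.1) is at most $n^{-1-\eta'|A|}$, where $\eta'=\min\{\theta,\eta(1-\theta)/2\}$. Let $L=\lceil2/\eta'\rceil$. If $L$ given tests all lie in $\partial\mathcal N$, then they can be partitioned into blocks that are covered by distinct members of $\mathcal N$. Summing (3.1) over the partitions and the individuals bounds the probability of this event by $O(n^{-2})$. A union bound over the $L$-subsets of $\partial v$, $v\in V_1$, shows that w.h.p. every infected individual has fewer than $L$ tests in $\partial\mathcal N$.

Assume these two properties of $\mathcal N$. We show by induction that every round $h$ is regular and accepts all infected $v\in V[h]\setminus\mathcal M$. By the induction hypothesis all earlier mistakes lie in $\mathcal M\cup\mathcal N$, so round $h$ is regular. By **G2**, the weights of at most $\eta\Lambda/(2w)+L$ tests of $v$ differ from the ideal ones. Hence the score of $v$ is at least $(1+3\eta)\Lambda-\eta\Lambda/2-wL$, and $v$ is accepted. ∎

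## 4. Lower bound on compartment designs

### 4.1. Proof of Proposition 2.3

Let $V[i]$ be the compartment of the individual in the hypothesis, and write $d_j$ for the common value of $d_a$ on $F[j]$. Since $\Delta_{ij}\le|F[j]|\lambda_{va}$, we have $\sum_j\Delta_{ij}\psi(d_j)\le(1-\eta)\ln k$.

Given $V_1$, fix a set $T\subseteq V_1\cap V[i]$ of size $\lceil k^{1-\eta/2}\rceil$. Reveal the choices of $V_1\setminus T$ and the working tests. Let $F'=F\setminus\partial(V_1\setminus T)$, and call a not yet revealed member of $V[i]$ *hidden* if it joins no working test in $F'$.

W.h.p. the working tests in $F'$ make up a fraction at most $qe^{-d_j}+n^{-\Omega(1)}$ of each $F[j]$. Moreover $d_j=\Omega(\ln^{-2}n)$ whenever $\Delta_{ij}>0$. So the unrevealed members of $V[i]$ are hidden independently, each with probability at least
$$\prod_j\big(1-qe^{-d_j}-n^{-\Omega(1)}\big)^{\Delta_{ij}}\ge(1-o(1))k^{\eta-1}.$$
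As the degrees are $O(\ln n)$, there is an integer $z$ such that an individual is hidden and has exactly $z$ tests in $F'$ with probability at least $k^{\eta-1-o(1)}$. Call such an individual *special*.

The numbers of special individuals in $T$ and in $V[i]\setminus V_1$ are binomial with diverging means. Given the tests of one member of $T$, the probability that another member of $T$ joins one of them is $O(|T|\ln^3n/m)=o(1)$. So by Markov's inequality, w.h.p. some special $u\in T$ shares no test with the rest of $T$.

For a special healthy $u'$ let $V'=(V_1\setminus\{u\})\cup\{u'\}$. Since $u$ is hidden, $\partial V'$ contains the set $F^+$ of positive tests. Furthermore,
$$|\partial V'|\le|\partial(V_1\setminus\{u\})|+z=|\partial V_1|.$$
The likelihood of a $k$-set $V'$ with $F^+\subseteq\partial V'$ equals $q^{|F^+|}(1-q)^{|\partial V'|-|F^+|}$. Thus w.h.p. a diverging number of $k$-sets are at least as likely as $V_1$. The posterior probability of $V_1$ is then $o(1)$, and so every decoder succeeds with probability $o(1)$. ∎

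### 4.2. Proof of Proposition 2.4

We associate with the published strings a set of *exposed* individuals. We will show that infected individuals can be exposed only if they raise a certain likelihood by almost $\Lambda$ nats each. The share of a single machine is too small for its individuals to help each other significantly in doing so.

Let $G_T=(\partial v)_{v\in T}$, and let $\nu$ be the distribution of $G$. In the *Bernoulli model* each $v$ joins each test $a$ independently with probability $1-e^{-\lambda_{va}}$. The true distribution of $\partial v$ is obtained from it by conditioning on the degrees $\Delta_{ij}$.

A binomial variable with integer mean $\Delta\ge1$ has mode $\Delta$ and is below $2\Delta$ with probability at least $1/2$. So it equals $\Delta$ with probability at least $1/(4\Delta)$. Hence the true distribution of $\partial v$ is at most $K$ times the Bernoulli one, where $\ln K=O(\ln^{1/4}n\,\ln\ln n)$. Set $\Xi=k\ln^{0.3}n$. Then
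$$k\ln(eK)=o(\Xi),\qquad \Xi/\Lambda=o(\min_ik_i).\tag{4.1}$$

For a set $T$ with $|T\cap V[i]|\le k_i$ for all $i$, define
$$W(y\mid G_T)=\prod_{a\in\partial T}Q_\infty(y_a)\prod_{a\notin\partial T}Q_{r_a(T)}(y_a).$$
This is the distribution of $Y$ given $G_T$ if $T\subseteq V_1$ and the other infected individuals follow the Bernoulli model. Almost surely $W(Y\mid G_T)>0$ for all $T\subseteq V_1$.

**Lemma 4.1.** *If $\beta>0$ is small enough in terms of $\eta$ and $q$, then w.h.p. the following holds. Let $T_0,T_1\subseteq V_1$ be any disjoint sets such that $u_a=\sum_{v\in T_1}\lambda_{va}$ satisfies $u_a\le\beta r_a(T_0)$ for all $a$. Then*
$$\ln\frac{W(Y\mid G_{T_0\cup T_1})}{W(Y\mid G_{T_0})}\le\sum_{a:\,u_a>0}u_a\Big(e^{-d_a}\phi(r_a(T_0))+\frac\eta{r_a(T_0)}\Big)+\Xi .$$

*Proof.* Fix $V_1,T_0,T_1$ and work in the Bernoulli model. The ratio is then a product of independent factors $L_a$, and $L_a=1$ if $u_a=0$ or $a\in\partial T_0$. Fix $a$ with $u=u_a>0$ and write $r=r_a(T_0)$. The event $a\notin\partial T_0$ has probability $e^{r-d_a}$, and we condition on it. Let $0<z\le1/2$ and $\beta\le1/4$. We will use the bound
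$$s^2e^{s/2}\le3(e^s-1)\qquad(s\ge0),\tag{4.2}$$
which follows from $2\sinh(s/2)\ge s+s^3/24$.

With probability $1-e^{-u}\le u$ we have $a\in\partial T_1$. In this case $Y_a$ has distribution $Q_\infty$ and $L_a=Q_\infty(Y_a)/Q_r(Y_a)$. So $X=\ln L_a$ has mean $e^{-r}\phi(r)$ and satisfies $e^{|X|}\le1+C'/r$ for a constant $C'=C'(q)$. Since $e^{zX}\le1+zX+z^2X^2e^{|X|/2}$, (4.2) gives
$$\mathbb EL_a^z\le1+ze^{-r}\phi(r)+3C'z^2/r .$$

If $a\notin\partial T_1$, then $Y_a$ has distribution $Q_{r-u}$ and $L_a=Q_{r-u}(Y_a)/Q_r(Y_a)$. Since $Q_r(0)\ge e^{-r}$, (4.2) yields
$$\mathbb EL_a-1=\frac{(Q_{r-u}(1)-Q_r(1))^2}{Q_r(0)Q_r(1)}\le\frac{(e^u-1)^2}{e^r-1}\le\frac{u^2e^{r/2}}{e^r-1}\le\frac{3\beta u}r .$$
By Jensen's inequality, $\mathbb EL_a^z\le1+3z\beta u/r$ in this case.

Combining the cases and removing the conditioning, we get
$$\ln\mathbb EL_a^z\le zu\big(e^{-d_a}\phi(r)+3(C'z+\beta)/r\big).$$
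Choose $z$ and $\beta$ with $3(C'z+\beta)\le\eta$. By Markov's inequality the assertion fails for $T_0,T_1$ with probability at most $e^{-z\Xi}$. Passing to the true design costs a factor $K^k$, and there are at most $3^k$ pairs $T_0,T_1$. The lemma follows from (4.1). ∎

The next lemma is the density-restoring partition of [7], stated for general product measures.

**Lemma 4.2.** *Let $P$ be a product measure of full support on a finite product space. Every subset $X$ can be partitioned into cells $Z$, each with a set $E(Z)$ of coordinates, such that the following hold.*

1. *The coordinates in $E(Z)$ are constant on $Z$.*
2. *If $J\cap E(Z)=\emptyset$, then $P(\omega_J\mid Z)\le e^{|J|}P(\omega_J)$ for every assignment $\omega_J$ to the coordinates in $J$.*
3. *For every $b\ge0$, the cells with $|E(Z)|>b$ have total measure at most $e^{-b}$.*

*Proof.* Let $X'\neq\emptyset$ be the part of $X$ that is not yet covered. Choose a largest set $E$ that has an assignment with $P(\omega_E\mid X')\ge e^{|E|}P(\omega_E)$; the empty set qualifies. The next cell consists of the points of $X'$ that agree with $\omega_E$. Then (1) holds, and (2) follows from the maximality of $E$. The choice of $\omega_E$ implies $P(X')\le e^{-|E|}$. Applying this at the first step with $|E|>b$ gives (3). ∎

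Fix $\beta\le\min\{1/4,\eta/(3C)\}$ as in Lemma 4.1. Merge the machines into $R=\lceil8/\beta\rceil$ groups of almost equal size. W.h.p. every group holds at most $\beta k_i/4$ infected members of each $V[i]$. Fix the assignment and the random bits of the decoder, and let $B=kn^{o(1)}$ be the total length of all strings.

A *record* consists of all strings of the first $h$ rounds, possibly together with the string of one group in round $h+1$. Fix one of these $n^{o(1)}$ types of record. For a given result vector $y$, the designs that produce a given record form a product set $X_1\times\dots\times X_R$. Here $X_g$ comprises the inputs on which group $g$ would have sent its recorded strings.

For every possible set $X_g$, fix a partition from Lemma 4.2 once and for all, with the individuals of group $g$ as coordinates. The *exposed* individuals of group $g$ are those in $E(Z_g)$, where $Z_g$ is the cell that contains the actual input of the group. Let $E$ be the set of all exposed individuals, and let $T^*=E\cap V_1$.

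For the complete record let $\hat V$ be the output, which we may assume to have size at most $k$. For other records let $\hat V=\emptyset$. Put $b=R(m+B)+k$, so that $\ln(n/b)\sim\Lambda$.

**Lemma 4.3.** *For each type of record, with probability $1-e^{-\Omega(k)}$, all $T_0\subseteq T^*$ and all $T_1\subseteq\big(V_1\cap(E\cup\hat V)\big)\setminus T_0$ satisfy*
$$\ln\frac{W(Y\mid G_{T^*})}{W(Y\mid G_{T_0})}\ge|T_1|\ln(n/b)-\Xi .$$

*Proof.* There are $2^m$ vectors $y$ and at most $2^B$ records. Hence Lemma 4.2(3) shows that $|E\cup\hat V|>b$ with probability at most $R(2/e)^{m+B}$.

For fixed $y$, the products $Z=Z_1\times\dots\times Z_R$ of cells, taken over all records, partition the space of designs. On each such $Z$ the sets $E$, $\hat V$ and the choices $G_E$ are constant. Let $V'$ be a possible value of $V_1$. By Lemma 4.2(2), the distribution of $G_{V'\setminus E}$ under $\nu(\,\cdot\mid Z)$ is at most $(eK)^k$ times the Bernoulli one. Therefore
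$$\mathbb P[Y=y,\ G\in Z\mid V_1=V']\le(eK)^k\,\nu(Z)\,W(y\mid G_{V'\cap E}).$$
If $(y,Z,V')$ violates the assertion for some $T_0,T_1$, then the last factor is at most $e^{-\Xi}(n/b)^{|T_1|}W(y\mid G_{T_0})$. Moreover, $\mathbb P[T_0\cup T_1\subseteq V_1]\le(2k/n)^{|T_0|+|T_1|}$. So the probability of a violation with $|E\cup\hat V|\le b$ is at most
$$(eK)^ke^{-\Xi}\sum_{T_0}\Big(\frac{2k}n\Big)^{|T_0|}\sum_y\ \sum_{\substack{Z:\ T_0\subseteq E\\|E\cup\hat V|\le b}}\nu(Z)\,W(y\mid G_{T_0})\sum_{T_1\subseteq E\cup\hat V}\Big(\frac{2k}b\Big)^{|T_1|},$$
where $T_0$ ranges over the sets for which $W$ is defined.

The innermost sum is at most $e^{2k}$. The remaining sum over $Z$ is at most $\mathbb E_\nu W(y\mid G_{T_0})$, and these expectations sum to one over $y$. The sum over $T_0$ then contributes at most $e^{2k}$. The total is at most $(e^5K)^ke^{-\Xi}$, which is $e^{-\Omega(k)}$ by (4.1). ∎

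*Proof of Proposition 2.4.* Assume the bound on the shares of the groups, the conclusion of Lemma 4.1, and the conclusion of Lemma 4.3 for all types of record. We claim that after round $h$ each group has at most $3\Xi/(\eta\Lambda)$ exposed infected individuals outside $U_h$. For $h=0$ nobody is exposed.

Suppose that the claim holds for $h-1$. Consider the record formed by the first $h-1$ rounds and the string of group $g$ in round $h$. Strings are sent simultaneously. So the exposed individuals of group $g$ are the same as after round $h$, and those of the other groups are the same as after round $h-1$.

Let $T_1$ consist of the members of $T^*\setminus U_h$ that belong to group $g$, and let $T_0=T^*\setminus T_1$. By (4.1), for each compartment $V[i]$ outside $U_{h-1}$ we have
$$|T^*\cap V[i]|\le\beta k_i/4+3R\Xi/(\eta\Lambda)\le\beta k_i/2 .$$
Consequently $r_a(T_0)\ge(1-\beta/2)x_{a,h}$ and $u_a\le\beta x_{a,h}/2\le\beta r_a(T_0)$, so Lemma 4.1 applies. If $u_a>0$, then Lemma 1.6(2) and $e^{-d_a}\le1/x_{a,h}$ give
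$$e^{-d_a}\phi(r_a(T_0))+\frac{\eta}{r_a(T_0)}\le e^{-d_a}\phi(x_{a,h})+\frac{C\beta+4\eta/3}{x_{a,h}}\le e^{-d_a}\phi(x_{a,h})+\frac{2\eta}{x_{a,h}} .$$
The members of $T_1$ violate (2.2). Hence Lemmas 4.1 and 4.3 yield
$$|T_1|\ln(n/b)-\Xi\le(1-\eta)\Lambda|T_1|+\Xi .$$
Thus $|T_1|\le3\Xi/(\eta\Lambda)$, which proves the claim.

Finally, apply Lemma 4.3 to the complete record with $T_0=T^*$. It shows that the output contains $O(\Xi/\Lambda)$ infected individuals that are not exposed. So the output contains $O(\Xi/\Lambda)$ infected individuals outside $U_N$ in total. By (4.1), this is fewer than any single compartment has. ∎

## 5. Parameter optimisation

In this section $t\to\infty$, and constants depend only on $q$ and $\theta$. By Lemma 1.6(3), the maximiser $d^*$ in (1.1) is as follows.

- In case (a), $d^*=d_I$ and $\mathcal R^*=I(d^*)<S(d^*)$.
- In cases (b), (c) and (d), $d^*\in[d_I,d_S]$ and $\mathcal R^*=I(d^*)=S(d^*)$.
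- In cases (e) and (f), $d^*=d_S$ and $\mathcal R^*=S(d^*)<I(d^*)$.

In case (b) we have $I'(d^*)\le0<S'(d^*)$, and in case (c) we have $I'(d^*)<0=S'(d^*)$. In case (d), $d^*$ maximises both functions.

For a profile of load $d=x_1$ let $\tilde a_h=e^{-d}\int_{x_{h+1}}^{x_h}\phi$. Then $\sum_h\tilde a_h=I(d)$ and $\sum_hb_h=S(d)$. Integration by parts gives
$$\tilde a_h-a_h=e^{-d}\int_{x_{h+1}}^{x_h}(r-x_{h+1})\,|\phi'(r)|\,dr\ \ge0.\tag{5.1}$$

### 5.1. Proof of Proposition 2.5

For any multipliers $1\ge w_1\ge\dots\ge w_t\ge0$ we have
$$\mathcal R_t\le\sup_x\Psi(x),\qquad\text{where}\quad \Psi(x)=\sum_h\big(w_ha_h(x)+(1-w_h)b_h(x)\big).$$
Since $\Psi\le I(d)+S(d)$, we have $\Psi\le\mathcal R^*/2$ unless the load $d$ lies in a fixed compact interval $\mathcal D\subset(0,\infty)$. So assume that $d\in\mathcal D$. Put
$$u_h=\frac{x_h-x_{h+1}}d,\qquad y_h=1-\frac{x_h}d,\qquad f_h=de^{-d}\phi(x_h),\qquad \bar w=\sum_hu_hw_h,\qquad \sigma=\sum_hu_h^2 .$$
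We omit terms with $u_h=0$. Since $a_h=u_hf_h$, $b_h=u_hS(d)$ and $\sum_hu_h=1$,
$$\Psi=\bar wI(d)+(1-\bar w)S(d)-\bar w\sum_h(\tilde a_h-a_h)-\sum_{h<h'}u_hu_{h'}(w_h-w_{h'})(f_{h'}-f_h).\tag{5.2}$$
By Lemma 1.6(2) and (5.1),
$$\sum_h(\tilde a_h-a_h)=\Omega(\sigma),\qquad f_{h'}-f_h=\Omega(y_{h'}-y_h)\quad(h<h').\tag{5.3}$$
So the first subtracted term in (5.2) penalises tests that span few compartments. With decreasing multipliers, the second penalises tests that span many.

**Lemma 5.1.** *Let $0<2\delta\le w_0\le1$ and $w_h=w_0-\delta h/t$. Then every profile of load $d\in\mathcal D$ satisfies*
$$\Psi\le\bar wI(d)+(1-\bar w)S(d)-\Omega\big(\sqrt{w_0\delta/t}\big).$$

*Proof.* The first subtracted term in (5.2) is $\Omega(w_0\sigma)$. This suffices if $\sigma>1/16$.

Otherwise all $u_h\le1/4$. Then the indices with $y_h\le1/4$ have total $u$-mass at least $1/4$, and so do the indices with $y_{h'}\ge1/2$. For any such pair, Cauchy–Schwarz gives
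$$\tfrac1{16}\le(u_h+\dots+u_{h'-1})^2\le(h'-h)\sigma .$$
Hence $w_h-w_{h'}\ge\delta/(16t\sigma)$. By (5.3), the last sum in (5.2) is $\Omega(\delta/(t\sigma))$. Finally, $w_0\sigma+\delta/(t\sigma)\ge2\sqrt{w_0\delta/t}$. ∎

*Case (a).* Take all $w_h=1$. As $\sigma\ge1/t$, (5.2) and (5.3) give $\Psi\le\mathcal R^*-\Omega(1/t)$.

*Cases (b) and (c).* Choose $w^*\in[0,1]$ with $w^*I'(d^*)+(1-w^*)S'(d^*)=0$. On $\mathcal D$, Lemma 1.6(3) shows that $w^*I+(1-w^*)S\le\mathcal R^*-\Omega((d-d^*)^2)$. Also $|I(d)-S(d)|=O(|d-d^*|)$. Therefore
$$\bar wI(d)+(1-\bar w)S(d)\le\mathcal R^*+O((\bar w-w^*)^2).$$
In case (b) we have $w^*>0$. Lemma 5.1 with $w_0=w^*$ gives
$$\Psi\le\mathcal R^*+O(\delta^2)-\Omega(\sqrt{\delta/t}).$$
Taking $\delta$ to be a small constant times $t^{-1/3}$ proves the claim. In case (c) we have $w^*=0$. Lemma 5.1 with $w_0=2\delta$ gives $\Psi\le\mathcal R^*+O(\delta^2)-\Omega(\delta/\sqrt t)$, and we take $\delta$ to be a small constant times $t^{-1/2}$.

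*Case (d).* Here $I,S\le\mathcal R^*$ everywhere. Apply Lemma 5.1 with $w_0=1$ and $\delta=1/2$.

*Case (e).* Take $w_h=\rho^h$ for a small constant $\rho>0$, so that $\Psi=S(d)+\sum_hu_h\rho^h(f_h-S(d))$. The condition $\theta<\theta_3$ says that $d_Se^{-d_S}\phi(d_S)<S(d_S)$. By continuity there is $0<\gamma<1$ such that $f_h-S(d)\le-\gamma$ whenever $|d-d_S|\le\gamma$ and $y_h\le\gamma$.

If $|d-d_S|>\gamma$, then $\Psi\le S(d)+\rho I(d)\le\mathcal R^*-\Omega(1)$ for small $\rho$. Otherwise let $h_0$ be the last index with $y_{h_0}\le\gamma$. Then $u_1+\dots+u_{h_0}>\gamma$, and for small $\rho$,
$$\Psi\le\mathcal R^*-\gamma^2\rho^{h_0}+\rho^{h_0+1}I(d)\le\mathcal R^*-\gamma^2\rho^t/2 .$$

*Case (f).* Take all $w_h=0$. ∎

### 5.2. Proof of Proposition 2.6

Profiles can be padded with zeros, so $\mathcal R_t$ is non-decreasing in $t$.

*Case (f).* The profile $(d_S,0)$ has $a_1\ge b_1=\mathcal R^*$.

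*Case (e).* Since $I(d_S)>S(d_S)$, there is a profile of load $d_S$ with a constant number $s$ of steps whose differences $e_j=a_j-b_j$ have a positive sum. Choose $\rho>1$ with $\sum_j\rho^{-j}e_j\ge0$. As $\phi$ is decreasing, all negative $e_j$ precede all positive ones. Hence every tail $\sum_{j\ge j_0}\rho^{-j}e_j$ is non-negative.

Delay this profile by $\tau\in\{0,\dots,t-s\}$ steps with probability proportional to $\rho^\tau$. For $h\ge s$, the difference $\mathbb Ea_h-\mathbb Eb_h$ is a positive multiple of one of these tails. Therefore $\mathcal R_t\ge\sum_{h\ge s}\mathbb Eb_h=\mathcal R^*-O(\rho^{-t})$.

In the remaining cases we build the chain in continuous time. Draw a starting time $\tau$ from a density $\mu$ on $[0,L]$, and give the test a load $d(\tau)\in[d^*/2,2d^*]$. Given a grid $0=z_1<\dots<z_{t+1}=L+1$, define a random profile by
$$x_h=d(\tau)\,\big(1-[z_h-\tau]\big)^2,$$
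where $[\,\cdot\,]$ denotes truncation to $[0,1]$. The square compensates for the singularity of $\phi$ at zero. Let
$$\Gamma(y,d)=2(1-y)\Big(de^{-d}\phi\big(d(1-y)^2\big)-S(d)\Big),\qquad D(z)=\int_0^1\mu(z-y)\,\Gamma\big(y,d(z-y)\big)\,dy .$$
By Lemma 1.6, we have $\int_0^1\Gamma(y,d)\,dy=I(d)-S(d)$. The same lemma shows that $\Gamma$ and its first two $d$-derivatives are bounded on $[0,1)\times[d^*/2,2d^*]$.

**Lemma 5.2.** *There is a constant $C_0$, independent of $\mu$, $d(\cdot)$ and the grid, such that*
$$\mathbb E[\tilde a_h-b_h]=\int_{z_h}^{z_{h+1}}D(z)\,dz,\qquad 0\le\mathbb E[\tilde a_h-a_h]\le C_0(z_{h+1}-z_h)^2\,\mathbb P[z_h-1\le\tau\le z_{h+1}].$$

*Proof.* The identity follows by substituting $r=d(1-y)^2$. By (5.1) and Lemma 1.6(2),
$$\tilde a_h-a_h\le C\frac{(x_h-x_{h+1})^2}{x_h}\le4C\big(\sqrt{x_h}-\sqrt{x_{h+1}}\big)^2\le8Cd^*(z_{h+1}-z_h)^2 .$$
The left side vanishes unless $z_h-1\le\tau\le z_{h+1}$. ∎

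*Case (d).* Take $\mu$ uniform, $d(\tau)=d^*$, and a grid of mesh $1/L$, so that $t=L(L+1)$. Then $D=0$ on $[1,L]$ and $D=O(1/L)$ elsewhere. Lemma 5.2 gives
$$\mathcal R_t\ge\sum_h\mathbb Eb_h-O(1/L)=\mathcal R^*-O(t^{-1/2}).$$

*Case (a).* Take $d(\tau)=d^*$. As $I(d^*)<S(d^*)$, there is $\rho>0$ with $\int_0^1e^{\rho y}\Gamma(y,d^*)\,dy\le0$. The function $\Gamma(\cdot,d^*)$ changes sign only once, from negative to positive. So the integral over every initial interval is non-positive as well. For $\mu(\tau)\propto e^{-\rho\tau}$ we thus have $D\le0$ on $[0,L]$. Hence $\mathbb Ea_h\le\mathbb Eb_h$ for all grid cells inside $[0,L]$.

For a large integer $s$ let $L=\lceil\rho^{-1}\ln s\rceil$, and split $[i,i+1]$ into $s_i=\lceil se^{-\rho i/2}\rceil$ equal cells. Then $t=\Theta(s)$, and Lemma 5.2 gives
$$\mathcal R_t\ge I(d^*)\,\mathbb P[\tau\le L-1]-O\Big(\sum_i e^{-\rho i}/s_i\Big)=\mathcal R^*-O(1/s).$$

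*Cases (b) and (c).* Take integers $s\ge L$ and a grid of mesh $1/s$, so that $t=s(L+1)$. Let $\mu(\tau)=140L^{-7}\tau^3(L-\tau)^3$ on $[0,L]$, and $\mu=0$ elsewhere. This density is twice continuously differentiable on $\mathbb R$, and
$$\mu=O(L^{-1}),\qquad \mu'=O(L^{-2}),\qquad \mu''=O(L^{-3}),\qquad \mu'^2/\mu=O(L^{-3}).\tag{5.4}$$
Let $\gamma=S'(d^*)-I'(d^*)>0$. For $0<\tau<L$ put
$$\delta(\tau)=-\kappa_1\frac{\mu'(\tau)}{\mu(\tau)}-\frac{\kappa_2}s,\qquad\text{where}\quad \kappa_1=\frac1\gamma\int_0^1y\,\Gamma(y,d^*)\,dy,\quad \kappa_2=\frac{2C_0}\gamma .$$
Set $d(\tau)=d^*+\delta(\tau)$ if $|\delta(\tau)|\le d^*/2$, and $d(\tau)=d^*$ otherwise. In either case $|d-d^*|\le|\delta|$ and $d-d^*=\delta+O(\delta^2)$. Moreover $\mu\delta^2=O(L^{-3})$ by (5.4). Expanding $\Gamma$ in $d$ gives
$$D(z)=\int_0^1\Big[\mu(z-y)\,\Gamma(y,d^*)-\Big(\kappa_1\mu'(z-y)+\frac{\kappa_2}s\mu(z-y)\Big)\partial_d\Gamma(y,d^*)\Big]dy+O(L^{-3}).$$
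Now expand $\mu$ and $\mu'$ around $z$. Since $\int_0^1\Gamma(y,d^*)\,dy=0$ and $\int_0^1\partial_d\Gamma(y,d^*)\,dy=-\gamma$, the terms in $\mu'(z)$ cancel by the choice of $\kappa_1$. What remains is
$$D(z)=2C_0\,\mu(z)/s+O(L^{-3}).$$
Furthermore, $\mathbb P[z_h-1\le\tau\le z_{h+1}]\le2\mu(z_h)+O(L^{-2})$. So Lemma 5.2 yields $\mathbb Ea_h\ge\mathbb Eb_h-O(L^{-3}/s)$ for all $h$. Summing over $h$ and using $\int\mu'=0$, we obtain
$$\mathcal R_t\ge\mathbb E\,S(d(\tau))-O(L^{-2})=\mathcal R^*-\frac{\kappa_2S'(d^*)}s-O(L^{-2}).$$
In case (b) take $s=L^2$, which gives $\mathcal R^*-O(t^{-2/3})$. In case (c) we have $S'(d^*)=0$, so $s=L$ gives $\mathcal R^*-O(t^{-1})$. ∎

**Remark 5.3.** Let $\theta_1<\theta<\theta_2$, and restrict (1.2) to random profiles with a deterministic load $d$. The supremum is then $\mathcal R^*-\Theta(t^{-1/2})$. The construction for case (d) attains this order.

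For the converse, let $\gamma>0$ be a small constant and recall that $I'(d^*)<0<S'(d^*)$. If $|d-d^*|\ge\gamma t^{-1/2}$, then already $\min\{I(d),S(d)\}\le\mathcal R^*-\Omega(t^{-1/2})$. Otherwise Lemma 5.1 with $w_0=1$ and $\delta=1/2$ gives the same bound.
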